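# How Much Must Weighted Majority Vote Know to Be Optimal Under Log Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted majority vote combines noisy labeling functions (LFs), usually with weights computed from a summary of the data such as LF accuracies or agreement rates. An and Dasgupta [2026] proved that weights computed from accuracies alone minimize log loss on a measure zero set of problems, provided there are at least three LFs, at least three classes, and no very accurate LF. We determine exactly how much more information is needed. Take $p\ge1$ LFs and $k\ge2$ classes, with known accuracies and class frequencies in $(0,1)$ that are not all $1/k$. Even a strategy that also sees $k^p-2$ linear statistics of the vote distribution is optimal only on a measure zero set, whereas $k^p-1$ statistics suffice. We prove a corresponding theorem for confusion matrices. For accuracy-only strategies we also find the rate at which the proportion of problems with excess loss at most $\epsilon$ vanishes.

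## 1 INTRODUCTION

When expert labels are too costly, a common substitute is to collect predictions from cheap labeling functions (LFs) and merge them by weighted majority vote (WMV). The weights are rarely fitted to the full distribution of LF predictions, which has $k^p$ entries for $p$ LFs and $k$ classes. They usually come from a summary of it. We ask which summaries are enough to find the best weights, and how often a poorer summary comes close.

An and Dasgupta [2026] studied the summary consisting of the LF accuracies $b^*$ and class frequencies $w^*$. They draw the vote distribution uniformly from those compatible with $(b^*,w^*)$. Their Theorem 6.3 says that nonzero weights depending only on $(b^*,w^*)$ are optimal under log loss with probability zero, provided that

$$p\ge3,\qquad k\ge3,\qquad \max_j b_j^*\le\big(1+1/\sqrt{p(p-1)}\big)^{-1}.$$

They conjecture that $p,k\ge2$ is enough, with no bound on the accuracies, and they ask for an extension to confusion matrices.

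One might expect the failure to disappear once a strategy also knows how the LFs are correlated. There are only $p+k-1$ effective weights to determine, so a modest number of further statistics might pin them down. We show that discarding even one linear dimension of the vote distribution makes the probability of optimality zero. Our results are the following.

1. A measure zero theorem for every strategy that sees a lossy linear summary of the votes. It holds for all $p\ge1$, $k\ge2$ and all interior $(b^*,w^*)$ except one point, where it is false (Theorem 6.1). The empty summary gives the conjecture above.
2. The same theorem when the confusion matrices are known and one of them is invertible (Theorem 6.1).
3. The exact codimension $r$ of the set of problems on which given weights are optimal, and a matching law $\Theta(\epsilon^{r/2})$ for near-optimality (Lemma 5.2, Theorem 7.2).
4. For two classes, an explicit $O(\epsilon^{p/2})$ bound over all accuracy-only strategies, with a strategy that attains it (Theorem 7.3).

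## 2 RELATED WORK

The closest work is that of An and Dasgupta [2026], whose framework and measure on problems we adopt. They observe that fixed weights are optimal on an affine slice of the feasible vote distributions, and they show that this slice has codimension at least one. They estimate the probability of near-optimality by computing polytope volumes in small examples. Earlier, An and Dasgupta [2024] analyzed the log loss version of the game of Balsubramani and Freund [2015]. They related it to logistic regression, characterized optimal weights by moment matching, and showed that the one-coin Dawid–Skene strategy can be inconsistent.

Under conditional independence, log-odds weights are optimal [Nitzan and Paroush, 1982, Li and Yu, 2014]. The parameters of that model [Dawid and Skene, 1979] are often estimated from low-order moments of the votes [Zhang et al., 2014, Fu et al., 2020]. Our rank computations are infinitesimal relatives of its identifiability theory. Bonald and Combes [2017] identify the role of three informative workers in the binary one-coin model. The tensor calculation at the end of Appendix D.2 is a standard local form of the uniqueness results of Kruskal [1977] and Allman et al. [2009]. We also use the decomposition of complete information into observed and missing parts [Louis, 1982].

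It is well known that the logistic likelihood has no low-dimensional sufficient statistic in general. This has motivated approximate fitting from moments or contingency tables [Huggins et al., 2017, Gilotte et al., 2022]. There are also worst-case space lower bounds for compressing logistic regression [Munteanu et al., 2018, Dexter et al., 2024]. Our question differs in that only the minimizer is wanted, the label moments are fixed in advance, and the conclusion must hold for almost every instance.

## 3 PRELIMINARIES

There are $k\ge2$ classes and $p\ge1$ LFs, none of which abstains. A *pattern* $t=(t_1,\dots,t_p)\in[k]^p$ lists their predictions, and $\tau=k^p$ is the number of patterns. Let $\eta\in\Delta_{\tau k}$ be the joint distribution of pattern and label. Its pattern distribution is $\alpha=D\eta$, where $(D\eta)_t=\sum_\ell\eta_{t\ell}$.

### 3.1 TWO FAMILIES OF WEIGHTED VOTES

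A 0/1 matrix $A$ with columns $a_{t\ell}$ specifies both the known quantities $\mu=A\eta$ and the votes we may use. Weights $\theta$ predict

$$\widehat g^{(\theta)}_{t\ell}=\frac{\exp(\theta^\top a_{t\ell})}{Z_t(\theta)},\qquad Z_t(\theta)=\sum_{\ell=1}^k\exp(\theta^\top a_{t\ell}).$$

We write $g^{(\theta),\alpha}_{t\ell}=\alpha_t\widehat g^{(\theta)}_{t\ell}$ for the corresponding joint distribution.

**Accuracy setting.** Here $a_{t\ell}=(\mathbf 1(t_1=\ell),\dots,\mathbf 1(t_p=\ell);e_\ell)$ and $\mu=(b^*;w^*)$. We assume that all entries of $\mu$ lie in $(0,1)$. The vector $\theta$ consists of $p$ LF weights and $k$ class biases. Put $d=p+k-1$ and $\mu_0=\mathbf 1_{p+k}/k$.

**Confusion setting** ($p\ge2$). Let $C_j(c,\ell)$ be the probability that LF $j$ predicts $c$ when the label is $\ell$. The column $a_{t\ell}$ consists of $p$ blocks of size $k\times k$, the $j$th being $e_{t_j}e_\ell^\top$. Thus $\mu=(M_1,\dots,M_p)$ with $M_j(c,\ell)=w^*_\ell C_j(c,\ell)$, and we assume these entries are positive. Class $\ell$ receives the score $\sum_j\theta_j(t_j,\ell)$.

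In either setting, let $N$ be the space of *trivial* weights $u$, those for which $u^\top a_{t\ell}$ does not depend on $\ell$. Adding a trivial vector to $\theta$ does not change its predictions. In the accuracy setting, $N$ is spanned by $(\mathbf 0_p;\mathbf 1_k)$.

### 3.2 THE SPACE OF PROBLEMS

Fix $\mu$ and put

$$P=\{z\in\Delta_{\tau k}:Az=\mu\},\qquad T=DP.$$

A problem is a pattern distribution $\alpha\in T$, and $\Pr$ denotes the uniform distribution on $T$ within its affine hull. Let $T^\circ$ be the relative interior of $T$, and let $\Lambda$ be the linear space parallel to $T$.

For any $\eta\in P$ with $D\eta=\alpha$, the log loss of $\theta$ is

$$f_\alpha(\theta)=-\sum_{t,\ell}\eta_{t\ell}\log\widehat g^{(\theta)}_{t\ell}=\sum_t\alpha_t\log Z_t(\theta)-\theta^\top\mu .$$

The *excess loss* is $\mathcal E(\theta,\alpha)=f_\alpha(\theta)-\inf f_\alpha$. We call $\theta$ *optimal* for $\alpha$ if its excess loss is zero, and we write $O^\theta$ for the set of such $\alpha\in T$.

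## 4 EXAMPLES OF WEIGHTING STRATEGIES

A *sketch* is a linear map $L:\mathbb R^\tau\to\mathbb R^m$. A *strategy based on $L$* outputs weights $\Psi(L\alpha)$, where $\Psi$ is any measurable function. Both $L$ and $\Psi$ may depend on $\mu$. The sketch is *lossy* if it is not injective on $T$.

**Accuracy-only strategies** use $L=0$. Majority vote is one example. Another comes from the Dawid–Skene distribution

$$\eta^{ds}_{t\ell}=w^*_\ell\prod_jC_j(t_j,\ell),\qquad \alpha^{ds}=D\eta^{ds}.$$

In the accuracy setting, $C_j$ here has $b_j^*$ on the diagonal and $(1-b_j^*)/(k-1)$ elsewhere. The posterior of $\eta^{ds}$ is given by the one-coin Dawid–Skene (OCDS) weights

$$\theta^{ds}_j=\log\frac{b^*_j(k-1)}{1-b^*_j},\qquad\theta^{ds}_{p+\ell}=\log w^*_\ell .$$

In the confusion setting we take $\theta_1^{ds}=\log M_1$ and $\theta_j^{ds}=\log C_j$ for $j\ge2$, entrywise. In both settings $\eta^{ds}=g^{(\theta^{ds}),\alpha^{ds}}$ is a strictly positive point of $P$.

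**Moment strategies** also use agreement rates, or the joint predictions of pairs or triples of LFs. All of these are linear in $\alpha$.

**The Balsubramani–Freund (BF) strategy** sees all of $\alpha$ and minimizes $f_\alpha$.

## 5 WHEN ARE WEIGHTS OPTIMAL?

Let $V(\theta)$ be the matrix whose column $t$ is

$$v_t(\theta)=\nabla\log Z_t(\theta)=\sum_\ell\widehat g^{(\theta)}_{t\ell}a_{t\ell},$$

so that $Ag^{(\theta),\alpha}=V(\theta)\alpha$. The first lemma collects standard facts. The moment condition in (b) and the identity in (c) appear in An and Dasgupta [2024, 2026].

**Lemma 5.1.**

(a) *In the accuracy setting, $\Lambda=\{\delta:\sum_t\delta_t=0\}$, so $\dim T=\tau-1$. In the confusion setting, $\Lambda$ consists of the $\delta$ whose single-LF marginals all vanish, so $\dim T=\tau-1-p(k-1)$. In both, $V(\theta)\Lambda\subseteq N^\perp$.*

(b) *Weights $\theta$ are optimal for $\alpha$ if and only if $V(\theta)\alpha=\mu$. Each $\alpha\in T^\circ$ has a unique optimal $\theta^*(\alpha)\in N^\perp$, and $\theta^*$ is real analytic on $T^\circ$.*

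(c) *For $\alpha\in T^\circ$ and $g^*=g^{(\theta^*(\alpha)),\alpha}$, we have $\mathcal E(\theta,\alpha)=D_{KL}(g^*\|g^{(\theta),\alpha})$. Moreover,*

$$\|g^*-g^{(\theta),\alpha}\|_1\le\sqrt{2\mathcal E(\theta,\alpha)},\qquad\|V(\theta)\alpha-\mu\|_\infty\le\sqrt{\mathcal E(\theta,\alpha)/2}.$$

Optimality of $\theta$ therefore imposes $r(\theta)=\dim V(\theta)\Lambda$ independent linear conditions on $\alpha$. In the accuracy setting we can compute this number for every $\theta$. Let $\sigma(\theta)$ be the number of nonzero LF weights, plus one if the class biases are not all equal.

**Lemma 5.2.** *In the accuracy setting,*

$$r(\theta)=\begin{cases}0&\text{if $\theta$ is trivial},\\ p&\text{if $\theta$ is nontrivial and all LF weights are zero},\\ p+k-2&\text{if some LF weight is nonzero and }\sigma(\theta)\le2,\\ p+k-1&\text{if }\sigma(\theta)\ge3.\end{cases}$$

The proof uses the fact that $V(\theta)^\top$ is, up to row scaling, the Jacobian of $\theta\mapsto(Z_t(\theta))_t$. A change of coordinates makes the kernel of this Jacobian explicit.

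## 6 HOW MANY STATISTICS DOES AN OPTIMAL STRATEGY NEED?

We now state the main result.

**Theorem 6.1.** *Assume one of the following.*

* *We are in the accuracy setting and $\mu\ne\mu_0$.*
* *We are in the confusion setting and at least one $C_j$ is invertible.*

*Let $L$ be a lossy sketch. Then every strategy based on $L$ is optimal with probability zero. Moreover, there are $K,\kappa>0$, depending only on $\mu$ and $L$, such that for all $\epsilon\ge0$,*

$$\sup_\Psi\ \Pr\big(\mathcal E(\Psi(L\alpha),\alpha)\le\epsilon\big)\le K\epsilon^\kappa .$$

To prove this, take a direction $\delta\in\Lambda$ that $L$ cannot see. If the same weights are optimal at two points of a line parallel to $\delta$, then $V(\theta^*(\alpha))\delta=0$ there. We show that this equation holds only on a null set. The difficulty is that $\mu$ is fixed, so $\theta^*(\alpha)$ could be confined to a degenerate family of weights. This does happen at $\mu_0$. We rule it out elsewhere by differentiating $\theta^*$ at $\alpha^{ds}$.

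**Corollary 6.2.** *Under the assumptions of Theorem 6.1, the least number of linear statistics with which some strategy is optimal with positive probability is exactly*

$$k^p-1\ \text{ in the accuracy setting},\qquad k^p-1-p(k-1)\ \text{ in the confusion setting}.$$

*With that many, probability one is attainable. For $p\ge2$, a strategy that knows only $\mu$ and the joint vote distribution of every set of $p-1$ LFs is optimal with probability zero.*

*Proof.* Any sketch with fewer than $\dim T$ rows is lossy. A suitable sketch with $\dim T$ rows determines $\alpha$, so BF can be run. Finally, $(e_1-e_2)^{\otimes p}$ lies in $\Lambda$ and has zero marginal on every proper subset of the LFs. □

The exclusion of $\mu_0$ is necessary. The uniform prediction has moments $\mu_0$ for every $\alpha$, so trivial weights are then always optimal. By Lemma 5.1(b), nontrivial weights are then optimal for no $\alpha\in T^\circ$. Together with the case $L=0$ of Theorem 6.1, this shows that *every nontrivial accuracy-only weight vector is optimal with probability zero*, for all $p\ge1$, $k\ge2$ and all interior $(b^*,w^*)$. This proves the conjecture of An and Dasgupta [2026], with "nonzero" read modulo a common class bias, as they do for OCDS.

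For $k=2$ the assumption in the confusion setting is also necessary. If every $C_j$ is singular, each LF is independent of the label. The constant prediction $w^*$ then matches $\mu$ for every $\alpha\in T$.

## 7 HOW OFTEN IS AN ACCURACY-ONLY STRATEGY NEARLY OPTIMAL?

For $L=0$ in the accuracy setting, we can replace the unspecified exponent $\kappa$ by sharp ones. Define

$$\rho=\min_{j,\ell}\Big\{kb_j^*,\ \frac{k(1-b^*_j)}{k-1},\ kw^*_\ell\Big\}\in(0,1].$$

**Lemma 7.1.** *The set $T$ contains a translate of $\rho\Delta_\tau$.*

For nontrivial $\theta$ and $r=r(\theta)$, let $\Gamma(\theta)$ be the largest absolute $r\times r$ minor of the matrix with columns $v_t-v_{t'}$, $t\in[k]^p$, maximized over the base pattern $t'$. It is positive because these columns span $V(\theta)\Lambda$.

**Theorem 7.2.** *In the accuracy setting, let $\theta$ be nontrivial and let $r=r(\theta)$ be as in Lemma 5.2.*

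(a) *For all $\epsilon\ge0$,*

$$\Pr\big(\|V(\theta)\alpha-\mu\|_\infty\le\epsilon\big)\le\frac{(2\tau\epsilon/\rho)^r}{\Gamma(\theta)},\qquad\Pr\big(\mathcal E(\theta,\alpha)\le\epsilon\big)\le\frac{(\tau\sqrt{2\epsilon}/\rho)^r}{\Gamma(\theta)}.$$

*Among the $\alpha\in T$ with $n\alpha$ integral, the fraction for which $\theta$ is optimal is $O(n^{-r})$ as $n\to\infty$.*

(b) *If $\theta$ is optimal for some strictly positive $\alpha$, then $O^\theta$ has codimension exactly $r$ in $T$. The two probabilities in (a) are then $\Theta(\epsilon^r)$ and $\Theta(\epsilon^{r/2})$ as $\epsilon\to0$.*

The first event in (a) is what An and Dasgupta [2026] call $\epsilon$-optimality. Part (b) applies to OCDS whenever $\mu\ne\mu_0$, since $\theta^{ds}$ is optimal for $\alpha^{ds}$. For instance, if three LFs have accuracy different from $1/k$, then OCDS has excess loss at most $\epsilon$ on a $\Theta(\epsilon^{(p+k-1)/2})$ fraction of problems.

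The constant $\Gamma(\theta)$ can be arbitrarily small, so part (a) does not bound all strategies at once. For two classes we remove this dependence. Put

$$\beta=(\beta_0,\dots,\beta_p)=(2w_1^*-1,\ 2b_1^*-1,\dots,2b_p^*-1),\qquad\bar\beta=\|\beta\|_\infty .$$

**Theorem 7.3.** *In the accuracy setting with $k=2$ and $\mu\neq\mu_0$, for all $\epsilon\ge0$,*

$$\sup_\theta\ \Pr\big(\mathcal E(\theta,\alpha)\le\epsilon\big)\le\left(\frac{9\cdot2^p\sqrt\epsilon}{\bar\beta(1-\bar\beta)}\right)^p .$$

*If exactly one index $i$ has $|\beta_i|=\bar\beta$, the supremum is $\Theta(\epsilon^{p/2})$ as $\epsilon\to0$. This order is attained by weights that use only LF $i$, or only the class bias if $i=0$.*

Suppose the maximum is unique and $\beta$ has at least three nonzero entries. Then following the most informative source is nearly optimal more often than OCDS, by a factor of order $\epsilon^{-1/2}$. This comparison concerns small $\epsilon$ and does not rank the two strategies by expected loss.

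## 8 CONCLUSION AND LIMITATIONS

Under the assumptions of Theorem 6.1, a linear summary of the votes either determines their whole distribution or almost never yields optimal weights. Linearity matters, since $\theta^*(\alpha)$ is itself a short nonlinear summary.

Several questions remain. The exponent $\kappa$ is not explicit, and our constants depend on $k^p$, so the results do not say that the typical excess loss is large. We do not treat statistics chosen adaptively, abstaining LFs, or 0-1 loss. For $k\ge3$, we have not classified the confusion settings in which every $C_j$ is singular.

# Appendix

## A APPENDIX OVERVIEW

Section B proves Lemma 5.1, Section C proves Lemma 5.2, Section D proves Theorem 6.1, and Section E proves the results of Section 7. We use the following standard results.

1. A real analytic function on a connected open set either vanishes identically or has a null zero set.
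2. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic null set lies in the zero set of a nonzero polynomial. A positive semialgebraic function $\psi$ on $(0,x_0)$ satisfies $\psi(x)>x^\nu$ for some $\nu>0$ and all small $x$ [Bochnak et al., 1998, Chapter 2].
3. Within a fixed ball, the points at distance at most $x$ from the zero set of a fixed nonzero polynomial have volume $O(x)$ [Wongkew, 1993].
4. Let $\mathcal K\subset\mathbb R^n$ be a convex body, $E$ an $r$-dimensional subspace, and $\mathcal K|E$ the orthogonal projection. Then [Rogers and Shephard, 1958]

$$\operatorname{vol}_r(\mathcal K|E)\cdot\max_x\operatorname{vol}_{n-r}\big(\mathcal K\cap(x+E^\perp)\big)\le\binom nr\operatorname{vol}_n(\mathcal K).$$

## B OPTIMAL WEIGHTS AS A FUNCTION OF THE PROBLEM

*Proof of Lemma 5.1.* (a) The all-ones vector lies in the row space of $A$, and $P$ contains the positive point $\eta^{ds}$. Hence $P$ is parallel to $\ker A$, and its relative interior consists of its positive points. Linear maps carry relative interiors onto relative interiors, so

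$$T^\circ=\{Dz:z\in P,\ z>0\},\qquad\Lambda=D\ker A .$$

A vector $\varphi$ is orthogonal to $\Lambda$ exactly when $D^\top\varphi=A^\top u$ for some $u$, and any such $u$ is trivial. Therefore, for every $\theta$,

$$\Lambda^\perp=\{(u^\top a_{t1})_t:u\in N\}=V(\theta)^\top N. \tag{1}$$

These are the constant functions of $t$ in the accuracy setting, and the functions $\sum_j\varphi_j(t_j)$ in the confusion setting. All claims in (a) follow.

(b) The function $f_\alpha$ is convex with gradient $V(\theta)\alpha-\mu$, which gives the moment condition. It is invariant under translation by $N$. For $\alpha\in T^\circ$, choose a positive $\eta\in P$ with $D\eta=\alpha$. Then

$$f_\alpha(\theta)\ge\big(\min_{t,\ell}\eta_{t\ell}\big)\max_{t,\ell,\ell'}\theta^\top(a_{t\ell'}-a_{t\ell}).$$

The maximum is a norm on $N^\perp$, so a minimizer exists. The Hessian

$$H=\sum_t\alpha_t\Big(\sum_\ell\widehat g^{(\theta)}_{t\ell}a_{t\ell}a_{t\ell}^\top-v_tv_t^\top\Big)$$

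is a positive combination of covariance matrices and has kernel exactly $N$. This gives uniqueness in $N^\perp$. The analytic implicit function theorem shows that $\theta^*$ is analytic, with

$$d\theta^*(\delta)=-H^+V(\theta^*)\delta\qquad(\delta\in\Lambda), \tag{2}$$

where $H^+$ is the pseudoinverse.

(c) By (b), $g^*\in P$, so we may compute $f_\alpha$ with $\eta=g^*$. This gives the identity. The first bound is Pinsker's inequality. For the second, each coordinate of $A(g^*-g^{(\theta),\alpha})$ is the difference between two probabilities of the same event. It is therefore at most half the $\ell_1$ distance in absolute value. □

## C COUNTING THE OPTIMALITY CONDITIONS

*Proof of Lemma 5.2.* Write $V=V(\theta)$. Its last $k$ rows sum to the all-ones vector, so $\ker V\subseteq\Lambda$ and $r(\theta)=\operatorname{rank}V-1$. Since $Z_tv_t=\nabla Z_t$,

$$r(\theta)=d-\dim\ker dZ(\theta),$$

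where $Z=(Z_t)_t$ is regarded as a tensor in $(\mathbb R^k)^{\otimes p}$.

Let $q_\ell=ke_\ell-\mathbf 1_k$. Make the smoothly invertible change of variables

$$\gamma_j=\frac{e^{\theta_j}-1}{e^{\theta_j}+k-1},\qquad\omega_\ell=e^{\theta_{p+\ell}}\prod_j\frac{e^{\theta_j}+k-1}{k}.$$

Then

$$Z=\sum_\ell\omega_\ell\bigotimes_{j=1}^p(\mathbf 1_k+\gamma_jq_\ell). \tag{3}$$

Split each factor $\mathbb R^k$ into the span of $\mathbf 1_k$ and its orthogonal complement. This decomposes $Z$ into orthogonal components indexed by $S\subseteq[p]$, which we identify with

$$Z_S=\Big(\prod_{j\in S}\gamma_j\Big)\sum_\ell\omega_\ell\,q_\ell^{\otimes|S|}.$$

A direction $(\dot\gamma,\dot\omega)$ is in $\ker dZ$ exactly when every $Z_S$ has zero derivative along it.

Put $\xi=\sum_\ell\omega_\ell q_\ell$, which vanishes exactly when the class biases are all equal. The trace of $Z_{\{i,j\}}$ is $k(k-1)\gamma_i\gamma_j\sum_\ell\omega_\ell$. The components with $|S|\le2$ thus give the necessary conditions

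$$\sum_\ell\dot\omega_\ell=0,\qquad\dot\gamma_j\xi+k\gamma_j\dot\omega=0\ \ (\text{all }j),\qquad\dot\gamma_i\gamma_j+\gamma_i\dot\gamma_j=0\ \ (i\ne j). \tag{4}$$

Let $J=\{j:\gamma_j\ne0\}$, the set of LFs with nonzero weight.

Suppose $J$ is empty. All components with $|S|\ge2$ have zero derivative, so (4) is also sufficient. The kernel has dimension $d$ if $\xi=0$, and dimension $k-1$ otherwise. These give $r=0$ and $r=p$.

Suppose $J$ is nonempty. Then (4) forces $\dot\gamma_j=0$ for $j\notin J$, after which every $Z_S$ with $S\not\subseteq J$ has zero derivative. For $j\in J$ put $\lambda_j=\dot\gamma_j/\gamma_j$. The remaining conditions in (4) say that $k\dot\omega=-\lambda_j\xi$ for each $j\in J$, and that $\lambda_i+\lambda_j=0$ for distinct $i,j\in J$.

* If $|J|=1$, then $\lambda_j$ is free and determines $\dot\omega$. The kernel has dimension one.
* If $|J|=2$ and $\xi=0$, then $\dot\omega=0$ and $\lambda_i=-\lambda_j$. The derivative of $Z_J$ also vanishes, so the kernel has dimension one.
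* If $|J|=2$ and $\xi\ne0$, then $\lambda_i=\lambda_j=-\lambda_i$. The kernel is zero.
* If $|J|\ge3$, the pairwise equations force all $\lambda_j=0$. The kernel is zero.

These are the claimed values. □

## D LOSSY SKETCHES ARE ALMOST NEVER OPTIMAL

The key step is that the optimal weights are nondegenerate for some problem.

**Proposition D.1.** *Under the assumptions of Theorem 6.1, there is an $\alpha\in T^\circ$ for which the map $V(\theta^*(\alpha)):\Lambda\to N^\perp$ is injective or surjective.*

In both settings we use the following test for when a linear function of $\theta^*$ varies with $\alpha$.

**Lemma D.2.** *Let $\dot\eta_{t\ell}=\eta^{ds}_{t\ell}\,u^\top a_{t\ell}$ for some $u$. Put $c=A\dot\eta$ and $\delta=D\dot\eta$. If $c\in N^\perp$ and $\delta\ne0$, then $\alpha\mapsto c^\top\theta^*(\alpha)$ has nonzero derivative at $\alpha^{ds}$.*

*Proof.* Evaluate $V$ and $H$ at $(\theta^{ds},\alpha^{ds})$, noting that $\theta^{ds}-\theta^*(\alpha^{ds})\in N$. For $u'\in N$ we have $\sum_t\delta_t\,u'^\top a_{t1}=u'^\top c=0$. Hence $\delta\in\Lambda$ by (1).

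Let $G=\sum_t\alpha_t^{ds}v_tv_t^\top$. Direct substitution gives

$$\delta_t=\alpha^{ds}_tv_t^\top u,\qquad V\delta=Gu,\qquad c=(H+G)u .$$

Since $Gu=V\delta$ lies in $N^\perp$, the range of $H$, we have $HH^+Gu=Gu$. By (2),

$$c^\top d\theta^*(\delta)=-u^\top Gu-(Gu)^\top H^+(Gu)\le-\sum_t\frac{\delta_t^2}{\alpha^{ds}_t}<0.\qquad\square$$

### D.1 PROOF STEP: PROPOSITION D.1 IN THE ACCURACY SETTING

We claim that none of the analytic functions

$$\theta^*_1,\ \dots,\ \theta^*_p,\qquad\theta^*_{p+1}-\theta^*_{p+2}\ \text{ (after possibly renaming classes)}$$

vanishes identically on $T^\circ$.

Let $c=(\dot b;\dot w)$ with $\sum_\ell\dot w_\ell=0$, so that $c\in N^\perp$. Let $\dot\eta$ be the derivative of $\eta^{ds}$ as its parameters move in direction $c$. Throughout this motion, $\log\eta^{ds}$ stays in the row space of $A$, and $A\eta^{ds}$ equals the parameter vector. Thus $\dot\eta$ has the form required by Lemma D.2, and $A\dot\eta=c$.

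The tensor $k^p\alpha^{ds}$ equals (3) with $\omega=w^*$ and $\gamma_j=(kb_j^*-1)/(k-1)$. Hence $D\dot\eta\ne0$ whenever $(\dot\gamma,\dot\omega)=(k\dot b/(k-1),\dot w)$ violates (4). The assumption $\mu\ne\mu_0$ says that $\gamma\ne0$ or $\xi\ne0$.

Consider $\theta_j^*$. If $b_j^*\ne1/k$, it is nonzero at $\alpha^{ds}$. Otherwise $\gamma_j=0$, and we take $c=(e_j;\mathbf 0)$. This violates the third condition in (4) if some $\gamma_i\neq0$, and the second if $\xi\ne0$. By Lemma D.2, $\theta_j^*$ is nonconstant.

Consider the biases. If $w^*$ is not uniform, name the classes so that $w_1^*\ne w_2^*$. Then $\theta^*_{p+1}\ne\theta^*_{p+2}$ at $\alpha^{ds}$. Otherwise some $\gamma_j\ne0$, and $c=(\mathbf 0;e_1-e_2)$ violates the second condition in (4). Lemma D.2 applies again, and the claim is proved.

It follows that $\sigma(\theta^*(\alpha))=p+1$ for almost every $\alpha$. If $p\ge2$, Lemma 5.2 gives rank $d=\dim N^\perp$, so the map is surjective. If $p=1$, it gives rank $k-1=\dim\Lambda$, so the map is injective. □

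### D.2 PROOF STEP: PROPOSITION D.1 IN THE CONFUSION SETTING

Say that $C_1$ is invertible, and let $X_j$ be the entrywise exponential of $\theta_j^*(\alpha)$. We first show that all the $X_j$ are invertible for almost every $\alpha$.

Call a $k\times k$ matrix *additive* if its entries have the form $x_c+y_\ell$. The additive matrices form the orthogonal complement of the space $Q$ of matrices with zero row and column sums. Adding an additive matrix to $\theta_j$ rescales the rows and columns of its exponential, and so does not affect invertibility. Every block of a trivial vector is additive, as one sees by changing a single vote. In particular, $X_1$ is invertible at $\alpha^{ds}$.

Fix $j\ne1$ and a nonzero $\dot M\in Q$. Define

$$\dot\eta_{t\ell}=\eta^{ds}_{t\ell}\,\frac{\dot M(t_j,\ell)}{M_j(t_j,\ell)}=\dot M(t_j,\ell)\prod_{i\ne j}C_i(t_i,\ell).$$

This has the form required by Lemma D.2. The vector $A\dot\eta$ equals $\dot M$ in block $j$ and is zero in the other blocks, so it lies in $N^\perp$. The marginal of $D\dot\eta$ on LFs $j$ and $1$ is $\dot MC_1^\top\ne0$. Thus $\langle\dot M,\theta_j^*\rangle$ has nonzero derivative at $\alpha^{ds}$.

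This holds for every nonzero $\dot M\in Q$. The projection of $\theta_j^*$ onto $Q$ therefore has surjective derivative, and its image contains an open subset of $Q$. The determinant of the entrywise exponential is analytic on $Q$, and it is nonzero at the projection of the identity matrix. So $\det X_j$ does not vanish identically on $T^\circ$. By analyticity we may fix an $\alpha$ at which every $X_j$ is invertible.

At this point $Z=\sum_\ell\bigotimes_jX_je_\ell$. For a direction $u$, put $B_j=X_j^{-1}(u_j\circ X_j)$, where $\circ$ is the entrywise product. Then

$$\Big(\bigotimes_jX_j^{-1}\Big)dZ(u)=\sum_{j,\ell}e_\ell\otimes\dots\otimes B_je_\ell\otimes\dots\otimes e_\ell, \tag{5}$$

with $B_je_\ell$ in position $j$.

If $p=2$, the right side is $B_1+B_2^\top$, which can be any matrix. Hence $V=V(\theta^*(\alpha))$ has rank $\tau$ and is injective.

If $p\ge3$, let $u$ be orthogonal to $V\Lambda$. We show that $u\in N$, which proves surjectivity. By (1) we may subtract a trivial vector from $u$ so that $V^\top u=0$, that is, $dZ(u)=0$. For $c\ne\ell$, the entry of (5) with index $c$ in position $j$ and $\ell$ elsewhere is $B_j(c,\ell)$. So every $B_j$ is diagonal, which means that $u_j(c,\ell)=B_j(\ell,\ell)$ for all $c$. The entry of (5) at $(\ell,\dots,\ell)$ gives $\sum_jB_j(\ell,\ell)=0$. Hence $u^\top a_{t\ell}=0$ for all $t,\ell$, and $u\in N$. □

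### D.3 PROOF STEP: EVERY DIRECTION MOVES THE OPTIMAL WEIGHTS

**Lemma D.3.** *Under the assumptions of Theorem 6.1, let $\delta\in\Lambda$ be nonzero. Then the set $R=\{\alpha\in T^\circ:V(\theta^*(\alpha))\delta=0\}$ is null.*

*Proof.* Suppose not. By analyticity, $R=T^\circ$. The map in Proposition D.1 is then not injective, so it is surjective. By (2), the image of $\theta^*$ contains an open subset of $N^\perp$. Since $V$ is analytic and invariant under $N$, we get $V(\theta)\delta=0$ for all $\theta$.

In both settings, $(\widehat g_{t1}^{(\theta)})_t$ is a row or a sum of rows of $V(\theta)$. So $\sum_t\delta_t\widehat g^{(\theta)}_{t1}=0$ for all $\theta$. We apply this to the weighted votes of the accuracy setting. These are also available in the confusion setting, through the blocks $\theta_j\mathbf 1(c=\ell)+\theta_{p+\ell}/p$.

Take $\theta_j=\log x_j$ for distinct primes $x_1,\dots,x_p$, and $\theta_{p+\ell}=\log y_\ell$. For all positive $y$,

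$$\sum_t\frac{\delta_t}{Z_t(y)}=0,\qquad\text{where }Z_t(y)=\sum_\ell y_\ell\prod_{j:t_j=\ell}x_j .$$

The coefficients of each linear form $Z_t$ are positive and have product $x_1\cdots x_p$. Two proportional forms would therefore be equal, and by unique factorization they would come from the same pattern.

Clearing denominators gives the polynomial identity $\sum_t\delta_t\prod_{t'\ne t}Z_{t'}=0$ on $\mathbb R^k$. Evaluate it at a point of the hyperplane $Z_t=0$ that lies on none of the other hyperplanes. This gives $\delta_t=0$ for each $t$, a contradiction. □

### D.4 PROOF OF THEOREM 6.1

Choose a unit vector $\delta\in\Lambda\cap\ker L$, and let $R$ be the null set of Lemma D.3. For a strategy $\Psi$, put

$$E_\epsilon=\{\alpha\in T^\circ:\mathcal E(\Psi(L\alpha),\alpha)\le\epsilon\}.$$

**Exact optimality.** Suppose $\alpha$ and $\alpha+s\delta$ lie in $E_0$, with $s\ne0$. They receive the same weights $\theta$, and $V(\theta)\alpha=\mu=V(\theta)(\alpha+s\delta)$. Hence $V(\theta)\delta=0$. Since $\theta-\theta^*(\alpha)\in N$, this means $\alpha\in R$. So $E_0\setminus R$ meets each line parallel to $\delta$ at most once. By Fubini's theorem, $E_0$ is null.

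**Near-optimality.** Let

$$\Omega=\{(\alpha,s):\alpha\in T^\circ,\ \alpha+s\delta\in T^\circ\}.$$

This is a bounded open convex subset of $\operatorname{aff}(T)\times\mathbb R$. Write $\widehat g^*(\alpha)=\widehat g^{(\theta^*(\alpha))}$, and define on $\Omega$

$$\Phi(\alpha,s)=\sum_t\min(\alpha_t,\alpha_t+s\delta_t)\,\big\|\widehat g^*_t(\alpha)-\widehat g^*_t(\alpha+s\delta)\big\|_1 .$$

The function $\Phi$ is continuous and does not depend on $\Psi$. It is semialgebraic, because both $\widehat g^{(\theta)}$ and the equation $V(\theta)\alpha=\mu$ are rational in the exponentials of the weights. If $\Phi(\alpha,s)=0$, the argument above shows that $s=0$ or $\alpha\in R$. Hence

$$Y=\partial\Omega\cup\{\Phi=0\}$$

is a compact semialgebraic null set.

For small $x>0$, let $\psi(x)$ be the minimum of $\Phi$ over the compact set of points of $\Omega$ at distance at least $x$ from $Y$. This function is positive and semialgebraic, so $\psi(x)>x^\nu$ for some $\nu>0$ and all small $x$. Thus $\{\Phi\le x^\nu\}$ lies within distance $x$ of $Y$. Facts 2 and 3 of Section A give

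$$\operatorname{vol}\{\Phi\le y\}=O(y^{1/\nu})\qquad(y\to0). \tag{6}$$

If $\alpha$ and $\alpha+s\delta$ both lie in $E_\epsilon$, they receive the same weights. Lemma 5.1(c) and the triangle inequality then give $\Phi(\alpha,s)\le2\sqrt{2\epsilon}$.

Let $T'$ be the orthogonal projection of $T$ along $\delta$. For $z\in T'$, let $\lambda(z)$ be the length of $E_\epsilon\cap(z+\mathbb R\delta)$. By Fubini and Cauchy–Schwarz,

$$\operatorname{vol}(E_\epsilon)^2\le\operatorname{vol}(T')\int_{T'}\lambda(z)^2\,dz=\operatorname{vol}(T')\cdot\operatorname{vol}\{(\alpha,s):\alpha,\ \alpha+s\delta\in E_\epsilon\}.$$

By (6), the right side is $O(\epsilon^{1/(2\nu)})$, uniformly in $\Psi$. This proves the bound for small $\epsilon$ with $\kappa=1/(4\nu)$. Enlarging $K$ covers all $\epsilon$. □

## E RATES FOR ACCURACY-ONLY STRATEGIES

*Proof of Lemma 7.1.* For every $\alpha\in\Delta_\tau$, the distribution $z^\alpha_{t\ell}=\alpha_t/k$ satisfies $Az^\alpha=\mu_0$. If $\rho=1$, then $\mu=\mu_0$ and $T=\Delta_\tau$.

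Otherwise, the definition of $\rho$ ensures that

$$\mu'=\frac{\mu-\rho\mu_0}{1-\rho}\in[0,1]^p\times\Delta_k .$$

Let $\eta'$ be the one-coin Dawid–Skene distribution with parameters $\mu'$. Then $\rho z^\alpha+(1-\rho)\eta'\in P$. So $\rho\alpha+(1-\rho)D\eta'\in T$ for every $\alpha\in\Delta_\tau$. □

**Lemma E.1.** *In the accuracy setting, let $W$ be an $r\times\tau$ matrix. Suppose that some $r+1$ of its columns are the vertices of a simplex of volume $\Gamma/r!>0$. Then for all $y\in\mathbb R^r$ and $x\ge0$,*

$$\Pr(\|W\alpha-y\|_\infty\le x)\le\frac{(2\tau x/\rho)^r}{\Gamma}.$$

*Proof.* By Lemma 7.1, $\operatorname{vol}_r(WT)\ge\rho^r\Gamma/r!$. On $\operatorname{aff}(T)$, the map $W$ is an orthogonal projection followed by an invertible affine map. The Rogers–Shephard inequality therefore bounds the density of $W\alpha$ by

$$\frac{\binom{\tau-1}{r}}{\operatorname{vol}_r(WT)}\le\frac{\tau^r}{\rho^r\Gamma}.$$

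Integrate this over a cube of side $2x$. □

### E.1 PROOF OF THEOREM 7.2

(a) Apply Lemma E.1 to the $r$ rows of $V(\theta)$ that attain $\Gamma(\theta)$. This gives the first bound, and Lemma 5.1(c) gives the second.

For the count, $O^\theta$ lies in an affine space of dimension $\tau-1-r$. A point of that space is determined by a suitable set of $\tau-1-r$ coordinates. So $O^\theta$ contains at most $(n+1)^{\tau-1-r}$ points with $n\alpha$ integral. By Lemma 7.1, the number of such points in $T$ is at least a constant times $n^{\tau-1}$ for large $n$.

(b) Let $\alpha^0\in O^\theta$ be positive. Then $g^{(\theta),\alpha^0}$ is a positive point of $P$, so $\alpha^0\in T^\circ$. Put $\Lambda_0=\Lambda\cap\ker V(\theta)$. Near $\alpha^0$, the set $O^\theta$ coincides with $\alpha^0+\Lambda_0$, which has codimension $r$.

Take a closed ball about $\alpha^0$ inside $T^\circ$. On it, $\mathcal E(\theta,\cdot)$ is smooth and nonnegative, so both its value and its gradient vanish on $\alpha^0+\Lambda_0$. Points of the ball within distance $x$ of this affine space therefore satisfy

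$$\mathcal E(\theta,\alpha)=O(x^2),\qquad\|V(\theta)\alpha-\mu\|_\infty=O(x).$$

These points have volume $\Theta(x^r)$ as $x\to0$, which proves both lower bounds. □

### E.2 PROOF OF THEOREM 7.3

Encode a pattern by $h\in\{\pm1\}^{p+1}$, with $h_0=1$ and with $h_j=1$ exactly when $t_j=1$. Put

$$\vartheta=\tfrac12(\theta_{p+1}-\theta_{p+2},\theta_1,\dots,\theta_p),\qquad\tilde v(h)=h\tanh(\vartheta^\top h).$$

The coordinates of $\tilde v(h)$ are $2\widehat g_{t1}-1$ and $2\widehat g_{t,t_j}-1$ for $j\in[p]$. Let $\tilde V$ have these vectors as columns, and set $x=\sqrt{2\epsilon}$. For $\alpha\in T^\circ$, Lemma 5.1(c) shows that $\mathcal E(\theta,\alpha)\le\epsilon$ implies

$$\|\tilde V\alpha-\beta\|_\infty\le x. \tag{7}$$

**Upper bound.** We find a large $p\times p$ minor of column differences of $\tilde V$. Since $\tilde v(-h)=\tilde v(h)$, every $h\in\{\pm1\}^{p+1}$ yields a column. Signed permutations of the coordinates preserve the set of absolute minors, so for this purpose we may assume that $\vartheta_0\ge\vartheta_1\ge\dots\ge\vartheta_p\ge0$. Put

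$$S=\sum_{i=0}^p\vartheta_i,\qquad F=\tanh S,\qquad F_j=\tanh(S-2\vartheta_j)\quad(j\in[p]).$$

Then $0\le F_j\le F$. For $j\ge2$ we have $\vartheta_j\le S/3$, so concavity of $\tanh$ on $[0,\infty)$ gives $F_j\ge F/3$.

Consider the $p$ differences

$$\tilde v(\mathbf 1)-\tilde v(\mathbf 1-2e_j)=(F-F_j)\mathbf 1+2F_je_j\qquad(j\in[p]).$$

Their determinant on coordinates $1,\dots,p$ is

$$\prod_j2F_j+\sum_i(F-F_i)\prod_{j\ne i}2F_j\ \ge\ (F+F_1)\prod_{j\ge2}2F_j\ \ge\ (2F/3)^p .$$

If $x>\bar\beta/2$, the claimed bound exceeds one. So assume $x\le\bar\beta/2$. Every entry of $\tilde V$ is at most $F$ in absolute value, so (7) is impossible unless $F\ge\bar\beta/2$. In that case the determinant is at least $(\bar\beta/3)^p$. For $k=2$ we have $\rho=1-\bar\beta$, and Lemma E.1 gives

$$\Pr\big(\mathcal E(\theta,\alpha)\le\epsilon\big)\le\left(\frac{6\tau\sqrt{2\epsilon}}{\bar\beta(1-\bar\beta)}\right)^p.$$

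Since $6\sqrt2<9$ and $\tau=2^p$, the upper bound follows.

**Lower bound.** Return to the original coordinates, and let $i$ be the unique index with $|\beta_i|=\bar\beta$. Take $\vartheta=\operatorname{artanh}(\beta_i)e_i$, so that $\tilde v(h)=\beta_ih_ih$.

The map $h\mapsto(h_ih_j)_{j\ne i}$ is a bijection from the patterns to $\{\pm1\}^p$. Choose $\alpha$ so that these $p$ signs are independent with means $\beta_j/\beta_i\in(-1,1)$. Then $\alpha$ is positive and $\tilde V\alpha=\beta$. Hence $g^{(\theta),\alpha}\in P$, so $\alpha\in T$ and the weights are optimal for it. Lemma 5.2 gives $r=p$, both for $i=0$ and for $i\ge1$. By Theorem 7.2(b), the probability is $\Theta(\epsilon^{p/2})$. □
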